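# ON THE OPTIMAL RATE OF CONVERGENCE FOR ILL-CONDITIONED CONVEX PROGRAMS WITH MANY SMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers programs with a smooth strongly convex cost and $m\ge3$ smooth convex constraints, in unrestricted dimension. Bounds on the curvatures, the multipliers and the initial error are given, and $\kappa\ge2$ is the resulting condition number. One evaluation returns the value and gradient of one function at any point. It is shown that the number of evaluations which the best randomized method needs to reduce the error bound by a factor $\varepsilon\le1/9$ is, up to absolute constants,

$$m\,\kappa^{1/3}\ln^{2/3}(1/\varepsilon)+\sqrt{m\kappa}\,\ln(1/\varepsilon),$$

provided that $\kappa\ge\min\{m,\ln(1/\varepsilon)\}$. The bound is attained by a randomized method of centers which uses a quadratic programming subroutine. Deterministic methods need order $m\sqrt\kappa\ln(1/\varepsilon)$ evaluations. The complexity of minimizing a maximum of smooth convex functions, without strong convexity, is also determined up to absolute constants for small errors.

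## INTRODUCTION

Huard's method of centers [8] reduces a constrained problem to a sequence of unconstrained ones. Pironneau and Polak [15] proved that it converges linearly, and they constructed an implementable, linearly convergent version. They also bounded the number of function evaluations in each of its line searches. Their result is therefore a rate of convergence per function evaluation. In this paper we shall ask for the best such rate that any method can have.

Write $\ell=\ln(1/\varepsilon)$, and call $m$ evaluations a *sweep*. When the multipliers are of moderate size, the asymptotic rate in [15] corresponds to order $\kappa\ell$ sweeps. Accelerated methods reduce this to $\sqrt\kappa\,\ell$ sweeps. They are due to Nesterov [14, Section 2.3] for minimax problems and to Zhang and Lan [18] for constrained problems; see Lin and Zhang [12] for a recent parameter-free method. This rate is optimal if all the functions must be evaluated together [18].

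If the functions can be evaluated one at a time, randomization may help. For an *average* of $m$ functions, order $(m+\sqrt{m\kappa})\ell$ evaluations suffice [1], [10], and Woodworth and Srebro [17] proved essentially matching lower bounds for large $\kappa$. Constraints are harder, because their weights are unknown multipliers and a single overlooked constraint can change the solution. Methods which sample constraints, such as [6], come with sublinear rates.

The closest work is that of Carmon, Jambulapati, Jin and Sidford on minimizing a maximum of $m$ smooth convex functions to a cost error $\varepsilon$. They proved a lower bound of order $m\varepsilon^{-1/3}+\sqrt{m/\varepsilon}$ [2]. For functions which are also Lipschitz, they gave a method which uses $m\varepsilon^{-1/3}+\varepsilon^{-2}$ evaluations, up to logarithmic factors [4]. Because of its second term, this upper bound does not yield linear convergence under strong convexity.

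We shall show, under the assumptions of section I, that the complexity is of the exact order

$$m\kappa^{1/3}\ell^{2/3}+\sqrt{m\kappa}\,\ell$$

when $\kappa\ge\min\{m,\ell\}$. For smaller $\kappa$ our upper bound is of order $m\ell$, and we do not claim that it is sharp.

The exponent $2/3$ shows that the best worst-case rate is not described by a single linear factor. For $K$ between the orders $\kappa^{1/3}$ and $\min\{m,\kappa\}$, the number of correct digits after $K$ sweeps grows like $K^{3/2}/\sqrt\kappa$. Consequently, the optimal bound cannot be obtained by repeating the best guarantee for a fixed reduction of the error. After order $m$ sweeps, the rate becomes that known for an average of $m$ functions.

We count evaluations only. The evaluated points need not be feasible, the cost of the quadratic programs is not included, and the absolute constants are large.

In section I we shall state the main theorem and develop some tools. In section II we shall describe the algorithm and bound its rate. In section III we shall prove the lower bound for all randomized methods. Deterministic methods are treated in the appendix.

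## SECTION I. PRELIMINARIES

All norms are Euclidean, the starting point is the origin, and $t_+=\max\{t,0\}$. Consider the problem

$$\min\{f^0(z)\mid f^j(z)\le0,\ j=1,\dots,m\},\qquad z\in\mathbb R^n.\tag{1-1}$$

**1-2 Assumptions.** Positive numbers $\mu,L,\rho,R$ are given such that

i) $f^0-\frac\mu2\|\cdot\|^2$ and $f^1,\dots,f^m$ are convex and differentiable on $\mathbb R^n$;

ii) the gradients of $f^0$ and of $f^0+\rho f^j$, $j=1,\dots,m$, are $L$-Lipschitz;

iii) 1-1 has a solution $\hat z$ with $\|\hat z\|\le R$, and Kuhn–Tucker multipliers $\lambda^j\ge0$ with $\sum_{j=1}^m\lambda^j\le\rho$.

We set $\kappa=L/\mu$. If all $m+1$ functions have $L_0$-Lipschitz gradients, then ii) holds with $L=(1+\rho)L_0$. No bound on the gradients themselves is assumed.

The centers studied in [15] minimize a maximum of smooth functions. Accordingly, we shall call

$$\min_z F(z),\qquad F(z)=\max_{1\le j\le m}F^j(z),\tag{1-3}$$

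a *center problem*.

**1-4 Assumptions.** Numbers $\mu\ge0$, $L>0$, $R>0$ are given such that each $F^j-\frac\mu2\|\cdot\|^2$ is convex on $\mathbb R^n$, each $\nabla F^j$ is $L$-Lipschitz, and $F$ has a minimizer $\hat z$ with $\|\hat z\|\le R$.

The classical exact penalty reduces 1-1 to a single center problem.

**1-5 Lemma.** *Under 1-2, the $m+1$ functions $f^0,\ f^0+\rho f^1,\dots,f^0+\rho f^m$ satisfy 1-4, with the same $\hat z$.*

**Proof.** Their maximum $F$ satisfies $F(z)\ge f^0(z)+\sum_j\lambda^jf^j(z)\ge f^0(\hat z)=F(\hat z)$. The other conditions are immediate. □

**1-6 Definition.** An *evaluation* returns the value and gradient of one chosen function at one chosen point. A *method* chooses each evaluation, and its output, as a measurable function of the earlier answers and of a random seed. For either problem, with $\mu>0$, let $N(m,\kappa,\varepsilon)$ be the least $N$ with the following property. In every dimension some method makes at most $N$ evaluations and, on every problem satisfying the assumptions, outputs a point $z$ with $\|z-\hat z\|\le\varepsilon R$ with probability at least $2/3$.

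**1-7 Theorem** (optimal rate). *Let $m\ge3$, $\kappa\ge2$, $0<\varepsilon\le1/9$, $\ell=\ln(1/\varepsilon)$ and*

$$\Gamma=\max\{\kappa^{1/3}\ell^{2/3},\ \sqrt{\kappa/m}\;\ell\}.\tag{1-8}$$

*There are absolute constants $c,C>0$ such that, both for 1-1 under 1-2 and for 1-3 under 1-4,*

$$c\,m\Gamma\le N(m,\kappa,\varepsilon)\le C\,m\max\{\Gamma,\ell\}.$$

*If $\kappa\ge\min\{m,\ell\}$, then $\Gamma\ge\ell$, and the two bounds have the same order.*

The proof will be completed in section III. We now introduce the distance function and the weights used by the algorithm. Fix an integer $K\ge1$. Let $\mathcal G$ consist of $0$ and the integer powers of $2$ in the interval $(1/(4K),\,2\sqrt m\,]$, and define

$$b(\sigma)=\max_{u\in\mathcal G}\,(2u-u^2\sigma),\qquad\sigma\in\mathbb R,\tag{1-9}$$

$$S(y)=\min_{s\in\mathbb R}\Big\{s+\frac1m\sum_{j=1}^mb(s-y^j)\Big\},\qquad y\in\mathbb R^m.\tag{1-10}$$

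The function $b$ is a piecewise linear version of Carroll's inverse barrier [5]. It is convex, nonincreasing and nonnegative, and $b(\sigma)\le1/\sigma$ for $\sigma>0$. The minimum in 1-10 is attained because $\max\mathcal G>1$. The function $S$ is convex and nondecreasing in each argument. Adding a number to every $y^j$ adds the same number to $S(y)$.

**1-11 Lemma.** *Let $-q$ be a subgradient of $b$ at $\sigma$, with $q\le m$. Then*

*i) $\sigma>0$, and if $\sigma\le1$ then $q\sigma\ge4/9$;*

*ii) $b(\sigma-e)-b(\sigma)\le4qe+1/(2K)$ for $0\le e\le\sigma/2$.*

*Furthermore, for all $y\in\mathbb R^m$,*

*iii) $\max_jy^j\le S(y)\le\max_jy^j+2$.*

**Proof.** Let $u$ be the smallest maximizer in 1-9, so that $u^2\le q\le m$.

Suppose that $u=0$. The smallest positive element of $\mathcal G$ is at most $1/(2K)$, and comparison with it gives $\sigma\ge4K$. Hence i) holds, and $b(\sigma-e)\le2/\sigma\le1/(2K)$ gives ii).

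Suppose that $u>0$. Then $2u\in\mathcal G$, and comparison with $2u$ gives $\sigma\ge2/(3u)$. Thus $q\sigma\ge u^2\sigma\ge4/(9\sigma)$, which proves i). If $u'\ge4u$ is a maximizer at a point $\sigma'$, comparison with $u'/2$ gives $\sigma'\le4/(3u')\le\sigma/2$. Therefore the slope of $b$ on $(\sigma/2,\sigma)$ is at most $4u^2\le4q$ in absolute value, which proves ii).

At a minimizer $s$ in 1-10, there are subgradients $-q^j$ of $b$ at $s-y^j$ with $q^j\ge0$ and $\sum_jq^j=m$. By i), $s>\max_jy^j$, which gives the first inequality in iii). The choice $s=\max_jy^j+1$ gives the second. □

Next, set $\Theta=\min\{K,m\}$ and

$$\tau=\min\Big\{\frac15,\ \frac14\sqrt{\frac{\mu\Theta}L}\Big\},\qquad a_k=\frac{\Theta k^2(1-\tau)^{1-k}}{12LK},\qquad A_k=\sum_{i=1}^ka_i,\qquad B_k=1+\mu A_k,\tag{1-12}$$

with $A_0=0$ and $B_0=1$.

**1-13 Lemma.** *The ratios $r_k=a_k/a_{k-1}$, $k\ge2$, are decreasing and at most $5$. Moreover,*

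$$La_1\le1,\qquad La_k^2\le\Theta A_kB_k\quad(1\le k\le K),\qquad \frac1{A_K}\le\frac{45L}{K^2\Theta}\,e^{-K\tau/2}.$$

**Proof.** The assertions about $r_k=k^2/((k-1)^2(1-\tau))$ and $a_1$ are clear. We claim that $A_k/a_k\ge k/(3+k\tau)$. This holds for $k=1$. If it holds for $k-1$, then, since $(k-1)^3\ge k^2(k-3)$,

$$\frac{A_k}{a_k}=1+\frac{A_{k-1}}{r_ka_{k-1}}\ge1+\frac{(1-\tau)(k-1)^3}{k^2(3+k\tau)}\ge\frac{k+3\tau}{3+k\tau}.$$

If $k\tau\ge1$, the claim gives $a_k\le4\tau A_k$, so that $La_k^2\le\Theta\mu A_k^2$. If $k\tau<1$, then $a_k\le4A_k/k$ and $(1-\tau)^{1-k}\le e$, so that $La_k^2\le(e/3)(k/K)\Theta A_k$. In both cases $La_k^2\le\Theta A_kB_k$.

Finally, the claim gives $1/A_K\le12L(3+K\tau)(1-\tau)^{K-1}/(K^2\Theta)$. It remains to use $3+K\tau\le3e^{K\tau/2}$ and $(1-\tau)^{K-1}\le\frac54e^{-K\tau}$. □

## SECTION II. RATE OF CONVERGENCE OF A RANDOMIZED METHOD OF CENTERS

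Consider problem 1-3 under assumptions 1-4. On replacing $F^j(z)$ by $F^j(Rz)/R^2$, we may describe and analyze the algorithm with $R=1$. Put $g^j=F^j-\frac\mu2\|\cdot\|^2$ and $g=(g^1,\dots,g^m)$. Each $g^j$ is convex and has an $L$-Lipschitz gradient.

Every evaluation of $F^j$ supplies an affine tangent of $g^j$. As in Kelley's method [9], the *model* $\hat g^j\le g^j$ is the maximum of the tangents obtained so far. The algorithm also keeps a vector of offsets $h\in\mathbb R^m$, $h\ge0$.

There are $K$ stages. In stage $k$, points $x_{k-1}$ and $v_{k-1}$ are given, and we write

$$z_k(v)=\frac{A_{k-1}x_{k-1}+a_kv}{A_k},\qquad P_k(v)=\frac{a_k\mu}2\|v\|^2+\frac{B_{k-1}}2\|v-v_{k-1}\|^2.\tag{2-1}$$

The Hessian of $P_k$ is $B_kI$. The algorithm repeatedly computes a regularized center of the models, by solving

$$W=\min_v\ \big\{S\big(A_k\hat g(z_k(v))+h\big)+P_k(v)\big\}.\tag{2-2}$$

On introducing the variable $s$ of 1-10, and one variable for each term of its sum, 2-2 becomes a convex quadratic program. For a solution $(v,s)$, we write

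$$z=z_k(v),\qquad y=A_k\hat g(z)+h,\qquad\sigma^j=s-y^j.$$

The optimality conditions supply a probability vector $p$ such that $-mp^j$ is a subgradient of $b$ at $\sigma^j$. They also supply convex combinations $l^j$ of the stored tangents active at $z$, such that

$$a_k\nabla l+\nabla P_k(v)=0,\qquad\text{where } l=\sum_jp^jl^j.\tag{2-3}$$

In particular, $l^j\le\hat g^j$ everywhere, with equality at $z$.

**2-4 Algorithm** (randomized method of centers).

**Step 0.** Set $x_0=v_0=0$, $h=0$, $k=1$. Evaluate all the functions at $0$.

**Step 1.** Solve 2-2 and evaluate all the functions at $z$. Set $W^j=W$ for $j=1,\dots,m$.

**Step 2.** Solve 2-2 to obtain $W,v,z,y,\sigma,p$.

**Step 3.** If no index satisfies $\Theta(W-W^j)>\sigma^j/2$, go to Step 4. Otherwise take the first such $j$ and evaluate $F^j$ at $z$. Increase $h^j$ by $(W-W^j)/62$, set $W^j=W$, and go to Step 2.

**Step 4.** With probability $1/m$, evaluate all the functions at $z$ and test whether

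$$S(A_kg(z)+h)\le S(y)+1/K.\tag{2-5}$$

If the test is made and passed, go to Step 5. In all other cases draw an index $j$ with probability $(1+2mp^j)/(3m)$, evaluate $F^j$ at $z$, and go to Step 2.

**Step 5.** Set $x_k=z$ and $v_k=v$. If $k=K$, stop. Otherwise increase $k$ by one and go to Step 1.

The stages are accelerated proximal steps [7], [13], written in the form used in [4]. Smoothing the maximum and trusting linearizations over a limited distance are also ideas of [2], [4]. The estimate for the random step comes from dual coordinate ascent [16]. For sums of functions, such steps were combined with proximal acceleration in [11], and [3] removed the resulting logarithmic losses by warm starts. The new elements are Step 3, in which a function is refreshed according to its own slack, and the bound on the total rise of $W$ in lemma 2-13.

**2-6 Theorem.** *Under assumptions 1-4, algorithm 2-4 stops with probability one, and its expected number of evaluations is at most $10^5mK$. Whenever it stops, its output satisfies, in the original scaling,*

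$$F(x_K)-F(\hat z)\le\frac{315\,LR^2}{K^2\min\{K,m\}}\;e^{-K\tau/2}.$$

The plan of the proof is as follows. Let $U_k$ be the last value of $W$ in stage $k$ minus the first, and let $U=\sum_kU_k$. We shall use duality to show that the evaluations are paid for by increases of $W$. We shall then show that $U$ is bounded by an absolute constant. This one constant covers the entire run, however many digits are gained, and it is the source of the exponent $2/3$.

**2-7 Lemma.** *For a solution of 2-2, put $\omega=S(y)-A_kl(z)$. Then, for all $y'\in\mathbb R^m$ and $v'\in\mathbb R^n$,*

$$S(y'+h)\ge\omega+\langle p,y'\rangle,\tag{2-8}$$

$$\omega+A_kl(z_k(v'))+P_k(v')=W+\tfrac12B_k\|v'-v\|^2.\tag{2-9}$$

**Proof.** For every $s'$,

$$b(s'-y'^j-h^j)\ge b(\sigma^j)-mp^j(s'-y'^j-h^j-\sigma^j).$$

Averaging over $j$ and adding $s'$, we obtain $S(y'+h)\ge S(y)+\langle p,y'+h-y\rangle$. Since $\langle p,y-h\rangle=A_kl(z)$, this is 2-8. The left side of 2-9 is a quadratic with Hessian $B_kI$. At $v$ its value is $W$, and its gradient vanishes by 2-3. □

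**2-10 Lemma.** *At an execution of Step 2, put $e^j=A_k(g^j(z)-\hat g^j(z))\ge0$.*

*i) $W$ does not decrease during a stage, and $e^j\le\Theta(W-W^j)$ for all $j$.*

*ii) If Step 3 selects an index with $\sigma^j\le1$, the next increase of $W$ is at least $1/(279m\Theta)$.*

*iii) If Step 4 is reached and 2-5 is false, the conditional expectation of the next increase of $W$ is at least $1/(48mK)$.*

**Proof.** Consider any solution of 2-2. Let primes denote the data and the solution at a later time in the same stage. By 2-8 and 2-9,

$$W'-W\ge\tfrac12B_k\|v'-v\|^2+\sum_jp^j(h'^j-h^j)+A_k\sum_jp^j(\hat g'^j-l^j)(z_k(v')).\tag{2-11}$$

Every term on the right is nonnegative, so $W$ does not decrease.

The number $W^j$ is the value of an earlier solution $\bar v$ in the same stage, and $F^j$ was evaluated at $z_k(\bar v)$. By the Lipschitz condition, lemma 1-13, and 2-11 applied to that earlier solution,

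$$e^j\le\frac{A_kL}2\|z_k(v)-z_k(\bar v)\|^2=\frac{La_k^2}{2A_k}\|v-\bar v\|^2\le\frac{\Theta B_k}2\|v-\bar v\|^2\le\Theta(W-W^j).$$

This proves i).

In case ii), $h^j$ increases by more than $\sigma^j/(124\Theta)$, and $p^j\sigma^j\ge4/(9m)$ by lemma 1-11 i). The assertion follows from 2-11.

In case iii), part i) and the condition for leaving Step 3 give $e^j\le\sigma^j/2$ for all $j$. Using the current $s$ in 1-10, and then lemma 1-11 ii), we find

$$\frac1K<S(y+e)-S(y)\le4\sum_jp^je^j+\frac1{2K}.$$

Hence $\sum_jp^je^j>1/(8K)$.

Suppose that $j$ is drawn. Put $\Delta=\nabla g^j(z)-\nabla l^j$ and $\theta=1/(1+2mp^j)$. The function $g^j-l^j$ is nonnegative on $\mathbb R^n$ and has an $L$-Lipschitz gradient. Therefore $\|\Delta\|^2\le2L(g^j-l^j)(z)=2Le^j/A_k$. The new model dominates both $l^j$ and the tangent at $z$, and hence their convex combination with weights $1-\theta$ and $\theta$. Thus 2-11 gives

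$$\begin{aligned}W'-W&\ge\tfrac12B_k\|v'-v\|^2+\theta p^j\big(e^j+a_k\langle\Delta,v'-v\rangle\big)\\&\ge\theta p^je^j-\frac{(\theta p^ja_k)^2\|\Delta\|^2}{2B_k}\ \ge\ \theta p^je^j(1-\theta p^j\Theta)\ \ge\ \tfrac12\theta p^je^j.\end{aligned}$$

Here we used lemma 1-13 and $\Theta\le m$. The index $j$ has probability $1/(3m\theta)$. The expected increase is therefore at least $\sum_jp^je^j/(6m)\ge1/(48mK)$. □

**2-12 Lemma.** *With probability one every stage ends. The expected number of evaluations is at most $mK(4+377\,\mathbb EU)$.*

**Proof.** Let $\underline W$ be the first value of $W$ in a stage. At any later solution in that stage, each offset has grown by at most $(W-\underline W)/62$, since its increments telescope. Let $\overline W$ be the value of 2-2 with $g$ in place of $\hat g$, and with the offsets at the start of the stage. Then $W\le\overline W+(W-\underline W)/62$. Hence the total rise $U_k$, understood as a limit if the stage does not end, has a finite bound determined at the start of the stage.

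Consider the evaluations in Step 3. By lemma 2-10 ii), at most $279m\Theta U_k$ of them have $\sigma^j\le1$. An evaluation with $\sigma^j>1$ increases $W^j$ by more than $1/(2\Theta)$, so there are at most $2m\Theta U_k$ of these.

Now condition on the start of the stage, and consider the visits to Step 4. A visit at which 2-5 is true ends the stage with probability $1/m$. The expected number of such visits is at most $m$. For the other visits, sum the conditional increases in lemma 2-10 iii) and use monotone convergence. Their expected number is at most $48mK$ times the expectation of $U_k$. In particular, the stage ends with probability one.

A visit to Step 4 costs at most two evaluations in conditional expectation. Steps 0 and 1 cost $m(K+1)$ evaluations in all. Since $\Theta\le K$, the expected total is at most

$$2mK+281mK\,\mathbb EU+2(mK+48mK\,\mathbb EU).\qquad\square$$

**2-13 Lemma.** *In every run which stops, $U\le212$ and $A_K(F(x_K)-F(\hat z))\le7$.*

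**Proof.** Adding one constant to all the functions only shifts $W$ by a constant within each stage. We may therefore suppose that $F(\hat z)=0$.

Let $l_k,\omega_k,h_k$ belong to the last solution of 2-2 in stage $k$. Define

$$Q_k=l_k+\tfrac\mu2\|\cdot\|^2,\qquad t_k=a_kQ_k(v_k),\qquad d_k=\tfrac12B_{k-1}\|v_k-v_{k-1}\|^2,$$

and let $T_k=\sum_{i\le k}t_i$ and $D_k=\sum_{i\le k}d_i$.

We first bound these sums. By 2-3, $v_k$ minimizes the quadratic $a_kQ_k(v)+\frac12B_{k-1}\|v-v_{k-1}\|^2$. Since $Q_k(\hat z)\le F(\hat z)=0$,

$$t_k+d_k+\tfrac12B_k\|\hat z-v_k\|^2\le\tfrac12B_{k-1}\|\hat z-v_{k-1}\|^2.$$

Summing, we obtain

$$T_k+D_k\le\tfrac12.\tag{2-14}$$

Put $M_k=\omega_k+A_kl_k(x_k)$ and $M_0=S(0)-1/K$, and let $h_0=0$. Then

$$S(A_kg(x_k)+h_k)\le M_k+1/K.\tag{2-15}$$

For $k\ge1$ this is the test 2-5, and for $k=0$ it holds by definition. Each component of $h_k-h_{k-1}$ is at most $U_k/62$. Hence 2-8 and 2-15 give

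$$\omega_k+A_{k-1}l_k(x_{k-1})\le S(A_{k-1}g(x_{k-1})+h_k)\le M_{k-1}+\frac1K+\frac{U_k}{62}.\tag{2-16}$$

Since $l_k$ is affine, the left side of 2-16 equals $M_k-a_kl_k(v_k)$. Set $Y=3+U/62$. Summing 2-16 and using $S(0)\le2$, we find

$$M_k+1/K\le Y+\sum_{i\le k}a_il_i(v_i).$$

Also $A_kx_k=\sum_{i\le k}a_iv_i$, so that $A_k\|x_k\|^2\le\sum_{i\le k}a_i\|v_i\|^2$. Together with 2-15, lemma 1-11 iii) and $h_k\ge0$, these inequalities yield $0\le A_kF(x_k)\le Y+T_k$. In view of 2-14,

$$T_k\ge-Y,\qquad D_k\le Y+\tfrac12,\qquad A_kF(x_k)\le Y+\tfrac12.\tag{2-17}$$

We now bound $U$ in terms of $Y$. The last value of $W$ in stage $k$ is $\omega_k+A_{k-1}l_k(x_{k-1})+t_k+d_k$. By 2-16 it is at most

$$M_{k-1}+\frac1K+\frac{U_k}{62}+t_k+d_k.\tag{2-18}$$

For $k\ge2$, stage $k$ starts with the offsets $h_{k-1}$, and the models have not decreased. We may therefore apply 2-8 for the last solution of stage $k-1$. It shows that the first value of $W$ in stage $k$ is at least

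$$\begin{aligned}&\min_v\{\omega_{k-1}+A_kl_{k-1}(z_k(v))+P_k(v)\}\\&\quad=M_{k-1}+\min_v\{a_kQ_{k-1}(v)+\tfrac12B_{k-1}\|v-v_{k-1}\|^2\}\\&\quad\ge M_{k-1}+r_kt_{k-1}-\frac{a_k^2\|\nabla Q_{k-1}(v_{k-1})\|^2}{2B_{k-1}}\ \ge\ M_{k-1}+r_kt_{k-1}-r_k^2d_{k-1}.\end{aligned}\tag{2-19}$$

The last step uses $a_{k-1}\nabla Q_{k-1}(v_{k-1})=B_{k-2}(v_{k-2}-v_{k-1})$ and $B_{k-2}\le B_{k-1}$.

For $k=1$ we have $z_1(v)=v$, and Step 0 ensures that $\hat g^j(v)\ge g^j(v)-\frac L2\|v\|^2$. The objective in 2-2 is then at least $a_1F(v)+\frac12(1-La_1)\|v\|^2$. Thus the first value of $W$ is nonnegative.

Subtract these lower bounds from 2-18 and sum over $k$. The result is

$$U\le Y+T_K+D_K-\sum_{k=2}^Kr_kt_{k-1}+25D_K.$$

For $K\ge2$, summation by parts, lemma 1-13 and 2-17 give

$$\sum_{k=2}^Kr_kt_{k-1}=r_KT_{K-1}+\sum_{k=2}^{K-1}(r_k-r_{k+1})T_{k-1}\ge-r_2Y\ge-5Y.$$

For $K=1$ the sum is empty, and the same lower bound $-5Y$ holds. Using 2-14 and 2-17 once more, we conclude that

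$$U\le31Y+13=106+U/2.$$

Since $U$ is finite, $U\le212$. Then $Y+\frac12<7$, and 2-17 completes the proof. □

**Proof of Theorem 2-6.** The number of evaluations follows from lemmas 2-12 and 2-13, since $4+377\cdot212<10^5$. The error bound follows from lemmas 2-13 and 1-13. □

**2-20 Remark.** Suppose that the algorithm is applied to 1-1 through lemma 1-5, with $\rho\ge2\sum_j\lambda^j$. Then $F(z)-F(\hat z)\ge\frac\rho2\max_jf^j(z)_+$. An error $\eta$ in $F$ therefore gives a cost excess of at most $\eta$ and constraint violations of at most $2\eta/\rho$. If a point $\bar z$ with all $f^j(\bar z)\le-\gamma<0$ is known, put $t=\min\{1,2\eta/(\rho\gamma)\}$. By convexity, $(1-t)x_K+t\bar z$ is feasible, and its cost excess is at most $\eta+t(f^0(\bar z)-f^0(\hat z))$.

## SECTION III. A LOWER BOUND FOR ALL RANDOMIZED METHODS

**3-1 Theorem.** *Let $m\ge3$, $K\ge1$ and $\kappa\ge2$. In every sufficiently large dimension, for every method which makes at most $mK/64$ evaluations, there is a problem 1-1 satisfying 1-2 on which the output $z$ satisfies*

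$$\|z-\hat z\|>\frac R3\exp\Big(-8(K-1)\sqrt{\min\{K,m\}/\kappa}\Big)$$

*with probability at least $1/2$. The same holds for problem 1-3 under 1-4.*

We shall use a quadratic chain of Nesterov's type [14], rotated at random as in [17], with its links hidden in randomly chosen functions as in [2]. To obtain a geometrically decaying solution, we add slack variables which give nearly equal multipliers to all the constraints containing links. A chain of length $2K$ then has a condition number of order $1+\kappa/\min\{K,m\}$, while each link takes order $m$ evaluations to find.

By scaling the constraints we may take $\rho=1$. Put $m'=\lfloor(m-1)/2\rfloor\ge m/4$, and fix integers $1\le r\le\nu\le m'$. The hidden data are orthonormal vectors $w_1,\dots,w_{2K}\in\mathbb R^d$ and sets $I_1,\dots,I_{2K}\subset\{1,\dots,m'\}$. Each set has $r$ elements, and their union $I$ has at most $\nu$ elements.

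Define $\alpha$, $\theta>0$ and $\xi_0,\dots,\xi_{2K+1}$ by

$$\alpha=\frac{Lr}{30\nu},\qquad2\sinh\frac\theta2=\sqrt{\frac\mu\alpha},\qquad\xi_k=\xi\cosh\big((2K+\tfrac12-k)\theta\big),\tag{3-2}$$

where $\xi>0$ is chosen so that $\sum_{k=1}^{2K}\xi_k^2=R^2/4$. Note that $\theta\le\sqrt{30\nu/(r\kappa)}$. For $0<\delta\le1$, the *links* are

$$\psi_1(x)=\tfrac12(\xi_0-\langle w_1,x\rangle)_+^2,\qquad\psi_k(x)=\tfrac12\big(\langle w_{k-1}-w_k,x\rangle-\delta\|x\|\big)_+^2\quad(2\le k\le2K).\tag{3-3}$$

Put $\varphi^j=\frac L{10}\sum_{k:\,j\in I_k}\psi_k$ and $\chi(x)=K\delta L\|x\|^2$. For $z=(x,y)\in\mathbb R^d\times\mathbb R^{m'}$ and $j=1,\dots,m'$, let

$$f^0(z)=\frac\mu2\|z\|^2+\frac1{3\nu\delta}\sum_{i=1}^{m'}y^i,\qquad f^j(z)=\varphi^j(x)+\chi(x)-\frac{y^j}\delta,\qquad f^{m'+j}(z)=m'\Big(\chi(x)-\frac{y^j}\delta\Big).\tag{3-4}$$

**3-5 Lemma.** *There is a $\delta>0$, independent of $d$ and of the hidden data, such that*

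*i) the program 3-4 satisfies 1-2 with $\rho=1$;*

*ii) if $z=(x,y)$ and $|\langle w_k,x\rangle|\le\delta\|x\|/2$ for $K\le k\le2K$, then $\|z-\hat z\|>\frac R3e^{-(K-1)\theta}$.*

**Proof.** Write $c_1=w_1$ and $c_k=w_{k-1}-w_k$ for $k\ge2$. The matrix $\sum_kc_kc_k^T$ has norm at most $4$. For $k\ge2$, let $\eta(x)=\langle c_k,x\rangle-\delta\|x\|$. The gradient of $\psi_k$ is $\eta_+\nabla\eta$ for $x\ne0$, and zero at the origin. It is positively homogeneous and Lipschitz on the unit sphere, hence Lipschitz everywhere. The Hessian vanishes where $\eta<0$. Where $\eta>0$, it is

$$\nabla\eta\,\nabla\eta^T-\delta\frac{\eta}{\|x\|}\Big(\mathrm{Id}-\frac{xx^T}{\|x\|^2}\Big),$$

which differs from $c_kc_k^T$ by at most $3\sqrt2\,\delta+\delta^2\le6\delta$ in norm. Thus, almost everywhere, the Hessian of $\varphi^j+\chi$ has its eigenvalues in $[0,\,(0.4+3.2K\delta)L]$. For small $\delta$, all the constraints are therefore convex with $(L/2)$-Lipschitz gradients. Since $\mu\le L/2$, assumptions 1-2 i) and ii) hold.

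A point is feasible exactly when $y^j\ge\delta(\varphi^j+\chi)(x)$ for all $j$. These lower bounds are nonnegative, so equality holds at the solution $\hat z=(\hat x,\hat y)$. Hence $\hat x$ minimizes

$$G_\delta(x)=\frac\mu2\|x\|^2+\alpha\sum_k\psi_k(x)+\frac{m'}{3\nu}\chi(x)+\frac{\mu\delta^2}2\sum_j(\varphi^j(x)+\chi(x))^2.$$

Let $G_0$ be the strongly convex function obtained by setting $\delta=0$ throughout. The $\xi_k$ are nonincreasing, $\xi_{2K+1}=\xi_{2K}$, and by 3-2

$$\mu\xi_k=\alpha(\xi_{k-1}-2\xi_k+\xi_{k+1}),\qquad1\le k\le2K.$$

These equations say that $x^*=\sum_{k=1}^{2K}\xi_kw_k$ minimizes $G_0$.

The points $\hat x$ remain bounded, because $\frac\mu2\|\hat x\|^2\le G_\delta(0)$. Also $G_\delta\to G_0$ uniformly on bounded sets as $\delta\to0$. Both statements are uniform in $d$ and in the hidden data. By strong convexity, $\hat z\to(x^*,0)$ with the same uniformity. As $\|x^*\|=R/2$, we have $\|\hat z\|\le R$ for small $\delta$.

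Put $\pi^j=1/(3\nu)+\mu\delta\hat y^j$. Set $\lambda^j=\pi^j$ for $j\in I$, set $\lambda^{m'+j}=\pi^j/m'$ for $j\notin I$, and let the other multipliers be zero. The constraints with positive multipliers are active. The Lagrangian is stationary in $y$ by the choice of $\pi^j$, and in $x$ because $\nabla G_\delta(\hat x)=0$. The sum of the multipliers is at most $(\nu+1)\max_j\pi^j$, which tends to $(\nu+1)/(3\nu)\le2/3$. This proves i).

For ii), we may suppose that $\|x\|\le2R$, since otherwise $\|z-\hat z\|>R$. The projection of $x$ on the span of $w_K,\dots,w_{2K}$ then has norm at most $\delta R\sqrt{K+1}$. On the other hand, $e^{-\theta}\xi_k\le\xi_{k+1}\le\xi_k$, so that

$$\sum_{k=K}^{2K}\xi_k^2\ge e^{-2(K-1)\theta}\sum_{k=1}^K\xi_k^2\ge e^{-2(K-1)\theta}\,\frac{R^2}8.$$

Since $\hat x\to x^*$ and $\sqrt8<3$, assertion ii) holds for small $\delta$. □

Repeating the last constraint of 3-4 gives a program with exactly $m$ constraints. Since $2m'+1\le m$, lemma 1-5 likewise gives a center problem with exactly $m$ functions. In either form, each function is independent of the hidden data apart from at most one term $\varphi^j$. We may therefore suppose that every evaluation asks for the value and gradient of one $\varphi^j$ at one point $x$.

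**Proof of Theorem 3-1.** Take $r=1$ and $\nu=\min\{2K,m'\}$. Then $\theta\le8\sqrt{\min\{K,m\}/\kappa}$. Let $I_k=\{J_k\}$, where the $J_k$ are independent and uniform in $\{1,\dots,m'\}$. Independently, let $(w_k)$ be a uniformly random orthonormal family. Suppose that the method makes at most $N\le mK/64\le m'K/16$ evaluations.

We run the method against a simulated oracle with a counter $i$, initially zero. On a request $(j,x)$, the oracle first increases $i$ by one if $i<2K$ and $j=J_{i+1}$. It then answers for $\varphi^j$ with all links of index greater than $i$ omitted.

Call a requested point, or the $x$-component of the output, *blind* if $|\langle w_k,x\rangle|\le\delta\|x\|/2$ for all $k>i$. Here $i$ is the counter at the time the point is chosen. At a blind point the simulated answer is the true one. Indeed, the links of index at least $i+2$ have zero value and gradient there, while link $i+1$ is included whenever it belongs to $\varphi^j$. Consequently, if all points of the simulated run are blind, it coincides with the true run.

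Fix $k$, and condition on the seed, on all the $J$'s, and on $w_1,\dots,w_{k-1}$. This determines the points chosen in the simulated run while $i<k$. The vector $w_k$ is uniform on the unit sphere of a subspace of dimension greater than $d-2K$. Hence $\mathbb E\langle w_k,x\rangle^2\le\|x\|^2/(d-2K)$ for each of these points. By Markov's inequality, the probability that some point is not blind is at most

$$\frac{8K(N+1)}{\delta^2(d-2K)},$$

which is at most $1/4$ for large $d$.

Let $X_k$ be the number of requests made while the counter equals $k-1$, including the one which raises it to $k$. Put $X_k=\infty$ if the counter never reaches $k$. Condition on the seed, on all the $w$'s, and on $J_1,\dots,J_{k-1}$. Until $J_k$ is hit, the indices requested at counter $k-1$ follow a list which does not depend on $J_k$. Therefore $\Pr(X_k\le m'/8)\le1/8$.

If the counter reaches $K$, then $X_1+\dots+X_K\le m'K/16$, so at least $K/2$ of these numbers are at most $m'/8$. By Markov's inequality this has probability at most $1/4$.

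Thus, with probability at least $1/2$, all points are blind and the counter stays below $K$. Lemma 3-5 ii) then applies to the output of the true run. Averaging over the hidden data gives one problem for which the asserted inequality holds with probability at least $1/2$ over the seed. □

**Proof of Theorem 1-7.** Definition 1-8 says that

$$\Gamma\sqrt{\min\{\Gamma,m\}}=\sqrt\kappa\,\ell.\tag{3-6}$$

For the upper bound, take $K=\lceil20\max\{\Gamma,\ell\}\rceil$. By 3-6, $K\sqrt\Theta\ge20\sqrt\kappa\,\ell$. Since $\ell>2$, it follows that $K^2\Theta\ge630\kappa$. It also follows that $K\tau\ge4\ell$. Strong convexity and theorem 2-6 give

$$\|x_K-\hat z\|^2\le\frac{630\,\kappa R^2}{K^2\Theta}\,e^{-K\tau/2}\le\varepsilon^2R^2.$$

By Markov's inequality, the algorithm stops within $3\cdot10^5mK$ evaluations with probability at least $2/3$. For problem 1-1 we use the $m+1$ functions of lemma 1-5, each of which costs at most two evaluations.

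For the lower bound, take $K=\lceil\Gamma/24\rceil$. If $K\ge2$, then $K\le\Gamma$ and $K-1\le\Gamma/24$. Hence, by 3-6,

$$8(K-1)\sqrt{\min\{K,m\}/\kappa}\le\ell/2,$$

and this also holds for $K=1$. Since $\frac13e^{-\ell/2}\ge\varepsilon$, theorem 3-1 gives $N>mK/64\ge m\Gamma/1536$. □

The two theorems also cover the case $\mu=0$. The order of the lower bound below is due to [2]. The upper bound closes the gap left in [4], with no logarithmic factors and no bound on the gradients.

**3-7 Corollary.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Consider 1-3 under 1-4, with $\mu=0$, $m\ge3$ and unrestricted dimension. For $0<\varepsilon\le\varepsilon_0$, the number of evaluations needed to obtain $F(z)-F(\hat z)\le\varepsilon LR^2$ with probability at least $2/3$ is within absolute constant factors of $m\varepsilon^{-1/3}+\sqrt{m/\varepsilon}$.*

**Proof.** For the upper bound, apply theorem 2-6 with the least $K$ such that $K^2\min\{K,m\}\ge315/\varepsilon$, and use Markov's inequality.

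For the lower bound, apply theorem 3-1 with $\kappa=2K^2\min\{K,m\}$. Its problems also satisfy 1-4 with $\mu=0$. Their strong convexity converts the distance bound into

$$F(z)-F(\hat z)>\frac{\varepsilon_0LR^2}{K^2\min\{K,m\}},\qquad\varepsilon_0=e^{-12}/36.$$

Take the largest $K$ such that $K^2\min\{K,m\}\le\varepsilon_0/\varepsilon$. □

## CONCLUSION

Duality was used in [15] to bound the progress of one iteration of a method of centers. We have used it to bound the progress made by one function evaluation. For $\kappa\ge\min\{m,\ell\}$, the resulting algorithm is optimal up to an absolute constant. The optimal complexity has two terms. The term $\sqrt{m\kappa}\,\ell$ is already present when the functions have known equal weights. The term $m\kappa^{1/3}\ell^{2/3}$ is the cost of discovering which constraints matter, and it grows more slowly than the number of digits required.

The exact order for $\kappa<\min\{m,\ell\}$ remains to be determined. We also do not know whether the same bounds can be attained when every evaluated point must be feasible.

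## APPENDIX. DETERMINISTIC METHODS

We show that the order $m\sqrt\kappa\,\ell$ of the accelerated methods [14], [18] cannot be improved without randomization. The argument applies the resisting oracle of [17] to the programs 3-4.

**A-1 Theorem.** *Let $m\ge3$, $\kappa\ge2$ and $0<\varepsilon\le1/9$. In sufficiently large dimension, a deterministic method which guarantees $\|z-\hat z\|\le\varepsilon R$, either for 1-1 under 1-2 or for 1-3 under 1-4, needs at least $m\sqrt\kappa\,\ell/128$ evaluations in the worst case.*

**Proof.** Take $\nu=m'$, $r=\lceil m'/2\rceil$, $K=\lceil\sqrt\kappa\,\ell/16\rceil$ and $d\ge(r+2)K$. Then $\theta\le8/\sqrt\kappa$, and so $(K-1)\theta\le\ell/2$.

Suppose that the method makes fewer than $rK$ evaluations. By adding idle requests, and counting the output as the last request, we may divide its run into $K$ rounds of $r$ requests each.

In round $k$, answer the first $r-1$ requests using only the links of index less than $k$. When the last request of the round arrives, choose a set $I_k$ of $r$ indices which avoids those of the first $r-1$ requests. This is possible because $m'\ge2r-1$. Choose a unit vector $w_k$ orthogonal to the earlier $w$'s and to all points $x$ requested so far, including the present one. Answer this request using the links of index at most $k$. After round $K$, choose the remaining $w_k$ in the same way and the remaining $I_k$ arbitrarily.

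Every link of index greater than $k$ has zero value and gradient at the points of round $k$. Link $k$ belongs to none of the first $r-1$ functions requested in that round. Hence all the answers are correct for the resulting program. The $x$-component of the output is orthogonal to $w_K,\dots,w_{2K}$, and lemma 3-5 gives

$$\|z-\hat z\|>\tfrac R3e^{-\ell/2}\ge\varepsilon R.$$

Since $rK\ge m\sqrt\kappa\,\ell/128$, the theorem follows. □

## References

[1] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, *J. Mach. Learn. Res.* 18 (2018).

[2] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, *COLT* 2021; arXiv:2105.01778.

[3] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, RECAPP: crafting a more efficient catalyst for convex optimization, *ICML* 2022.

[4] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions, *SODA* 2024; arXiv:2311.10886.

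[5] C. W. Carroll, The created response surface technique for optimizing nonlinear, restrained systems, *Operations Research* 9 (1961).

[6] A. Cotter, M. Gupta and J. Pfeifer, A light touch for heavily constrained SGD, *COLT* 2016; arXiv:1512.04960.

[7] O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.* 2 (1992).

[8] P. Huard, Resolution of mathematical programming with nonlinear constraints by the method of centres, in *Nonlinear Programming* (J. Abadie, ed.), North-Holland, 1967.

[9] J. E. Kelley, The cutting-plane method for solving convex programs, *J. SIAM* 8 (1960).

[10] G. Lan and Y. Zhou, An optimal randomized incremental gradient method, *Math. Programming* 171 (2018).

[11] H. Lin, J. Mairal and Z. Harchaoui, A universal catalyst for first-order optimization, *NIPS* 2015.

[12] Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization II: function-constrained optimization, arXiv:2609.03251 (2026).

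[13] R. D. C. Monteiro and B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.* 23 (2013).

[14] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] O. Pironneau and E. Polak, On the rate of convergence of certain methods of centers, Memorandum ERL-M296, University of California, Berkeley, 1971; *Math. Programming* 2 (1972).

[16] S. Shalev-Shwartz and T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, *J. Mach. Learn. Res.* 14 (2013).

[17] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *NIPS* 2016; arXiv:1605.08003.

[18] Z. Zhang and G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807 (2022).
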